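\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\diff}{\mathrm d}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfz}{\mathbf z}
\newcommand{\bfv}{\mathbf v}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bfb}{\mathbf b}
\newcommand{\bff}{\mathbf f}
\newcommand{\bfF}{\mathbf F}
\newcommand{\bfK}{\mathbf K}
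\newcommand{\bfS}{\mathbf S}
\newcommand{\bfW}{\mathbf W}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\rB}{\rho_{\rm B}}
\newcommand{\sB}{\mathsf B}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\sU}{\mathsf U}
\newcommand{\sW}{\mathsf W}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\anc}{anc}

\title{Exact transport by adaptive continuous-time dropout\\ at a width-independent cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time dropout replaces an additive vector field by a randomly switched subset of its components. Existing results recover the transported distribution in the limit of infinitely fast switching. We prove that it can be recovered exactly at finite cost. For smooth neurons, a measurable control and a smooth initial log-density, we construct a state-dependent switching rule under which the randomized trajectory has the law of the full model at every time. One active neuron suffices. The expected numbers of switches and of neuron evaluations are bounded independently of the width, and are $\mathcal O(d)$ for bounded neurons and a standard Gaussian input in $\R^d$. A discrete variant returns an exact sample without solving any differential equation, and extends to Vlasov equations. The main tool is a bounded, unbiased estimator of the score of the transported density with finite expected cost. Lower bounds show that state-independent masks cannot achieve this, that the expected cost for wide networks is at least the Fisher information of the input, and that the critical H\"older exponent of the input density is two. For ReLU networks of width $p$, exactness can require $\Omega(\sqrt p)$ evaluations.
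\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The vector field of a neural ODE \cite{chen18} is a sum of many neurons, and its cost grows with their number. \'Alvarez-L\'opez and Hern\'andez \cite{AH} proposed to read dropout \cite{dropout} as a random batch method for such systems. They redraw the set of active neurons every $h$ units of time. They prove a mean-square trajectory error $\mathcal O(h)$ and, for compactly supported data, an $L^1$ error $\mathcal O(\sqrt h)$ for the transported density. Their work model then gives a discouraging conclusion: a tolerance $\varepsilon$ costs of order $\varepsilon^{-2}$ evaluations, so the full model wins at high accuracy. They ask how the randomization should be designed, and list sampling that adapts to the trajectory as their first open direction.

For trajectories of wide networks, adaptation cannot improve this rate. Following a trajectory is at least as hard as estimating a mean. A generative model, however, is used through the \emph{law} of its output, and an algorithm can produce the correct law without knowing where any given input is sent. This suggests a different question: how many neurons must be evaluated to draw one sample from the distribution transported by the full model?

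We show that, for smooth data, a bounded number is enough on average, even when no error is allowed. The bound depends on the aggregated size of the neurons, as the stability constants of \cite{AH} do, and not on how many there are. The sample can be produced by dropout itself, provided that the mask is allowed to react to the state.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A bounded unbiased score estimator.}
The score $\nabla\log\rho_t$ of the transported density is a nonlinear functional of all neurons at all earlier times. We estimate it without bias, with a deterministic bound, and at finite expected cost (Proposition~\ref{prop:score}). No regularity in time is needed.

\item \textbf{Exact dropout.}
We construct an adaptive mask under which the state has density $\rho_t$ for every $t$, at a width-independent expected cost (Theorem~\ref{thm:exact}). If the mask is also refreshed at rate $1/h$, the mean-square trajectory error is $\mathcal O(h)$, as in \cite{AH}, and the law remains exact.

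\item \textbf{Exact sampling in finitely many steps.}
A jump version of the construction needs only pointwise evaluations (Theorem~\ref{thm:discrete}). Applied recursively, it samples mean-field equations exactly, with degenerate noise or with none (Corollary~\ref{cor:vlasov}).

\item \textbf{Sharpness.}
With $n$ neurons, state-independent masks have total variation error $\Omega(1/n)$ (Proposition~\ref{prop:oblivious}). The cost of exactness is bounded below by the Fisher information of the input (Theorem~\ref{thm:lower}), which matches our upper bound for narrow Gaussians. The critical smoothness of the input density is two (Corollary~\ref{cor:threshold}), and Lipschitz neurons are not enough (Proposition~\ref{prop:relu}).
\end{enumerate}

\subsection{Related work}

\paragraph{Random batches and randomized splitting.}
Random batch methods originate in \cite{JLL} and were brought to optimal control in \cite{VZ}. Reshuffled, symmetrized and quasi-random orderings improve the order of convergence \cite{SW,LW,LLW}. These schemes choose the components independently of the state, and their guarantees are errors of some power of the step size.

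\paragraph{Piecewise deterministic samplers.}
The Zig-Zag and bouncy particle samplers preserve a density by balancing transport with state-dependent jumps \cite{BFR,BVD,VBDD}. The Zig-Zag sampler stays exact when the score is replaced by a bounded unbiased estimate \cite{BFR}. Our switching rule is a time-dependent version of this idea. In those works the score is an explicit sum, so the estimate is immediate. Here it is not given, and constructing the estimate is the main difficulty. Generative models based on jumps \cite{Bertazzi,GM} learn their rates from data instead.

\paragraph{Exact and high-accuracy simulation.}
Exact simulation of diffusions was developed in \cite{BR,BZ}. Recent advances include \cite{CCRZ} and the multivariate samplers with finite expected work of \cite{BJL}. These methods exploit the Brownian forcing, which is absent from our dynamics. For log-concave targets, \cite{CCDR} obtains polylogarithmic dependence on the tolerance from stochastic gradients, and stresses the contrast with optimization. Their oracle supplies unbiased scores of the target, whereas ours only supplies components of a vector field. The link between smoothness and the cost of exact simulation is known for Bernoulli factories \cite{KO,NP,HNP}. To our knowledge, exact sampling of an ODE pushforward from subsampled fields at bounded expected cost is new.

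\paragraph{Unbiased estimation.}
Our estimator uses the randomized telescoping of \cite{McLeish,RG}, antithetic differences as in \cite{GS}, and mixed differences as in \cite{HNT}. The closest construction is that of Alfonsi and Bally \cite{AB}, who refine a grid at a few random places to reach any fixed weak order. We organize such local refinements so that the bias vanishes, the estimator is bounded and the mean cost is finite, using finitely many derivatives.

\subsection{Roadmap}
Section~\ref{sec:form} defines the full and adaptive models. Section~\ref{sec:main} states the exactness results, and Section~\ref{sec:design} gives the lower bounds. Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $[0]=\varnothing$ and $a_+=\max\{a,0\}$. Vectors carry the Euclidean norm, and $\|\nabla^jf\|$ is the operator norm of the $j$th spatial derivative as a multilinear map. The derivative in the direction $\bfv$ is $\partial_\bfv$. Total variation distance is $\sup_A|\mu(A)-\nu(A)|$, and $\gamma$ is the standard Gaussian density. Unless stated otherwise, $C,C_0,C_1\ge1$ depend only on $T$ and on the constants $k,L$ of Assumption~\ref{ass}. In particular, they depend neither on the width nor on the dimension.

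\section{Formulation}\label{sec:form}

\subsection{Full model}

Fix $T>0$ and a measurable control $\vartheta$. Following \cite{AH}, the full model is
\begin{equation}\tag{$\mathsf{FM}$}\label{eq:FM}
\dot\bfx_t=\bfF_t(\bfx_t),\qquad \bfF_t(\bfx)=\sum_{i\in[p]}\bff_i(\bfx,\vartheta_{i,t}),\qquad \bfx\in\R^d .
\end{equation}
A random index $\omega\in\Omega$ with law $q$ selects a batch $\mathcal B_\omega\subset[p]$, with inclusion probabilities $\pi_i>0$. The batch field $\bfF^\omega_t=\sum_{i\in\mathcal B_\omega}\pi_i^{-1}\bff_i(\cdot,\vartheta_{i,t})$ satisfies
\begin{equation}\label{eq:unbiased}
\bfF_t(\bfx)=\int_\Omega\bfF_t^\omega(\bfx)\,q(\diff\omega).
\end{equation}
Only \eqref{eq:unbiased} is used below, so $(\Omega,q)$ may be any standard Borel probability space.

Let $\Phi_t$ be the flow of \eqref{eq:FM}, and let $\rho_t$ be the density of $\Phi_t(\bfx_0)$ when $\bfx_0$ has density $\rB$. Then
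\begin{equation}\label{eq:cont}
\partial_t\rho_t+\nabla\cdot(\bfF_t\rho_t)=0,\qquad \rho_0=\rB .
\end{equation}

\subsubsection*{Standing assumptions}
Fix $\kappa\in\{0,1\}$ and put $\wt\bfx=(1+\kappa\|\bfx\|^2)^{1/2}$. The value $\kappa=0$ describes bounded fields, and $\kappa=1$ allows linear growth.

\begin{assumption}\label{ass}
There are an integer $k\ge2$ and constants $L\ge1$, $\beta>0$ such that:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\bfF_t^\omega(\bfx)$ is jointly measurable and $C^{2k+2}$ in $\bfx$, and for all $(t,\omega,\bfx)$,
\[
\|\bfF_t^\omega(\bfx)\|\le L\wt\bfx,\qquad \|\nabla^j\bfF_t^\omega(\bfx)\|\le L\quad(1\le j\le 2k+2).
\]
\item $\rB=e^{-V}$ has moments of all orders, $V\in C^{2k+1}$, and $\|\nabla^jV\|\le\beta$ for $2\le j\le2k+1$.
\end{enumerate}
\end{assumption}

The choice $k=2$ suffices for every statement about expected cost. Larger $k$ improves the tail of the cost. We set
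\begin{equation}\label{eq:UM}
\sU(\bfx)\coloneqq d+\beta+\|\nabla V(\bfx)\|,\qquad
\sM\coloneqq(d+\beta)\int\wt\bfx^{4k+10}\rB(\bfx)\,\diff\bfx .
\end{equation}
For bounded fields, $\sM=d+\beta$.

\begin{example}\label{ex:node}
Let $c_i>0$ bound $\|\bff_i(\bfx,\vartheta_{i,t})\|/\wt\bfx$ and the first $2k+2$ derivatives of $\bff_i(\cdot,\vartheta_{i,t})$. Activate a single neuron, chosen with probability $\pi_i=c_i/\sum_jc_j$. Then (A1) holds with $L=\max\{1,\sum_ic_i\}$. For the neurons $\mathbf w_{i,t}\,\sigma(\mathbf a_{i,t}\cdot\bfx+b_{i,t})$ with uniformly bounded inner parameters, $L$ is controlled by $\sum_i\sup_t\|\mathbf w_{i,t}\|$. This covers $\sigma=\tanh$ with $\kappa=0$ and $\sigma=\operatorname{GELU}$ with $\kappa=1$, for every $k$. A Gaussian with covariance $\beta^{-1}I$ satisfies (A2) for every $k$.
\end{example}

\subsubsection*{Work}
An \emph{evaluation} returns $\bfF_t^\omega$, $\nabla\bfF_t^\omega$ and $\nabla(\nabla\cdot\bfF_t^\omega)$ at one triple $(t,\omega,\bfx)$. In Example~\ref{ex:node} this amounts to computing $\sigma,\sigma',\sigma''$ for one neuron. We assume exact real arithmetic, access to $\nabla V$, and the ability to sample from $\rB$, from $q$ and from the uniform law. Work is the number of evaluations.

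\subsection{Adaptive random model}

Call a random vector $\bfS_t(\bfx)$ a \emph{score estimator} if
\begin{equation}\label{eq:score}
\E\,\bfS_t(\bfx)=\nabla\log\rho_t(\bfx),\qquad
\|\bfS_t(\bfx)\|\le\sB(\bfx)\coloneqq C_0\wt\bfx^{2k+1}\sU(\bfx)\quad\text{surely}.
\end{equation}
One is constructed in Proposition~\ref{prop:score}. Fix $h\in(0,\infty]$. Draw $\hx_0\sim\rB$ and $\omega_0\sim q$ independently, and solve
\begin{equation}\tag{$\mathsf{AM}$}\label{eq:AM}
\dot{\hx}_t=\bfF_t^{\omega_t}(\hx_t).
\end{equation}
The mask $\omega_t$ is piecewise constant. It changes only at the rings of two Poisson clocks, which are independent given $\hx_0$.
\begin{itemize}
\item \emph{Refresh}, at rate $1/h$. Replace the mask by a new draw from $q$.
\item \emph{Correction}, at rate $\lambda\coloneqq C_1\wt{\hx_0}^{2k+3}\sU(\hx_0)$. Let $\omega$ be the current mask. Draw $\omega'\sim q$ and an independent new estimate $\bfS=\bfS_t(\hx_t)$. Switch to $\omega'$ with probability
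\begin{equation}\label{eq:accept}
\frac{(\alpha^{\omega'}-\alpha^{\omega})_+}{\lambda},\qquad\text{where}\quad
\alpha^\omega\coloneqq\nabla\cdot\bfF_t^\omega(\hx_t)+\bfF_t^\omega(\hx_t)\cdot\bfS .
\end{equation}
\end{itemize}
The constant $C_1$ is chosen so that \eqref{eq:accept} never exceeds one.

\subsubsection*{Interpretation}
The mean of $\alpha^\omega$ is $\nabla\cdot(\bfF^\omega_t\rho_t)/\rho_t$, the rate at which batch $\omega$ depletes the density at the current point. The correction reassigns particles to the masks that are being depleted fastest. This keeps the mask independent of the position, so that the mean velocity at every point is $\bfF_t$. Without the correction, \eqref{eq:AM} is the model of \cite{AH} with exponential holding times.

\section{Main results}\label{sec:main}

Assumption~\ref{ass} is in force throughout this section.

\subsection{Score estimation}

\begin{proposition}\label{prop:score}
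For a suitable $C_0$, there is an algorithm that, given $(t,\bfx)\in[0,T]\times\R^d$, returns a vector $\bfS_t(\bfx)$ satisfying \eqref{eq:score}. It uses at most $N$ evaluations, where $N$ is a random variable whose law depends only on $k$ and satisfies
\[
\Pb(N>n)\le Cn^{-k}\qquad(n\ge1).
\]
In particular, $\E N\le C$. Each batch that it draws is evaluated at a single time in $[0,t]$.
\end{proposition}

The deterministic bound is what allows the estimate to be used in an acceptance probability. Standard multilevel debiasing does not provide it. The mean outputs of random Euler schemes with $n$ and $2n$ steps typically differ by order $1/n$. A bounded estimator must then visit that level with probability of order at least $1/n$, at cost $n$, and the sum over dyadic $n$ diverges.

We bisect one cell at a time instead. The effect of the $n$th bisection is $\mathcal O(n^{-2})$, and its leading part can be computed on a grid with $\mathcal O(\log n)$ cells. The interaction between the $m$th and $n$th bisections, $m<n$, is $\mathcal O(m^{-2}n^{-2})$ and needs $\mathcal O(m+\log n)$ cells. The proposition with $k=2$ rests on the convergence of $\sum_{m<n}(m+\log n)\,m^{-2}n^{-2}$.

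\subsection{Distribution-level exactness}

\begin{theorem}\label{thm:exact}
Run \eqref{eq:AM} with the estimator of Proposition~\ref{prop:score}. For every $h\in(0,\infty]$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $t\in[0,T]$, the state $\hx_t$ has density $\rho_t$, the mask $\omega_t$ has law $q$, and the two are independent.
\item The expected number of mask changes is at most $T/h+C\sM$. The expected number of evaluations used to decide them is at most $C\sM$.
\item If $h<\infty$, then $\displaystyle\max_{t\in[0,T]}\E\|\hx_t-\Phi_t(\hx_0)\|^2\le C\sM h$.
\end{enumerate}
\end{theorem}

For instance, take $h=\infty$, a $\tanh$ network as in Example~\ref{ex:node}, and $\rB=\gamma$. Each sample consults $\mathcal O(d)$ neurons on average, however large $p$ is, and its law is exactly the one produced by all $p$ neurons together.

\begin{remark}\label{rem:annealed}
Statement (i) concerns the law of a sample that draws its own mask. The density estimates of \cite{AH} concern the random density generated by one schedule shared by all inputs. By convexity they also bound the error in the law of a sample, and it is this error that Theorem~\ref{thm:exact} removes.
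\end{remark}

\subsection{Fully discrete sampling}

Like the random model of \cite{AH}, \eqref{eq:AM} follows the exact flow of the active batch between switches. Integrating that flow numerically would bring back a bias. The next result avoids it.

\begin{theorem}\label{thm:discrete}
There is an algorithm that stops almost surely and returns a sample with density exactly $\rho_T$. It accesses the fields only through evaluations, and their number $\sW$ satisfies
\[
\E\sW\le C\,d\,\sM .
\]
For $1\le r<k$, the moment $\E\sW^r$ is bounded in terms of $r,k,L,T,d,\beta$ and $\rB$ only. Hence stopping the algorithm after $n$ evaluations gives total variation error $\mathcal O(n^{-r})$, uniformly in the width.
\end{theorem}

The expected numbers of random draws, calls to $\nabla V$ and matrix--vector operations are also at most $Cd\sM$. In the setting of Example~\ref{ex:node} with Gaussian input, the exponent $r$ can be arbitrarily large.

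Random batches were first introduced for interacting particles. In the mean-field limit, the batch index is itself a sample of the unknown solution. Theorem~\ref{thm:discrete} can supply these samples recursively.

\begin{corollary}\label{cor:vlasov}
Let $\bfK:\R^d\times\R^d\to\R^d$ be Lipschitz, and suppose that $\bfK(\cdot,\bfy)$ satisfies \textup{(A1)} uniformly in $\bfy$. Let $\Sigma$ be any $d\times d$ matrix, with $\Sigma=0$ if $\kappa=1$. Consider
\[
\diff\bfx_t=\int\bfK(\bfx_t,\bfy)\,\mu_t(\diff\bfy)\,\diff t+\Sigma\,\diff\bfW_t,\qquad \mu_t=\operatorname{Law}(\bfx_t),\qquad\bfx_0\sim\rB,
\]
where $\bfW$ is a Brownian motion independent of $\bfx_0$. Then $\mu_T$ can be sampled exactly with a finite expected number of evaluations of $\bfK$.
\end{corollary}

No ellipticity is required. The case $\kappa=1$, $\Sigma=0$ includes the kinetic Vlasov equation with an interaction force in $C_b^6$.

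\section{Design}\label{sec:design}

We now ask which features of the construction are necessary. Fix a unit vector $\bfe$. For $\xi\in\{-1,1\}^p$, define the \emph{test network}
\begin{equation}\label{eq:test}
\bff_i\equiv\frac{L\xi_i}{p}\,\bfe,\qquad \Phi_T(\bfx)=\bfx+LT\bar\xi\,\bfe,\qquad\bar\xi=\frac1p\sum_{i\in[p]}\xi_i .
\end{equation}
With one uniformly chosen active neuron, it satisfies (A1) for $\kappa=0$ and every $k$. An algorithm is given everything except the signs. Evaluating or activating neuron $i$ \emph{reveals} $\xi_i$. The algorithm may be randomized and adaptive, and may do unlimited computation.

\subsection{Sampling scheme and state dependence}

\begin{proposition}\label{prop:oblivious}
Let $L=T=1$, $\rB=\gamma$, $n\ge1$ and $p\ge200n$. Consider an algorithm that receives $\bfx_0\sim\rB$, reveals at most $n$ signs, and returns $\hx$.
\begin{enumerate}[label=\textup{(\roman*)}]
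\item For some $\xi$, $\ \E\|\hx-\Phi_T(\bfx_0)\|^2\ge1/(100n)$.
\item If $\hx-\bfx_0$ is independent of $\bfx_0$ for every $\xi$, then for some $\xi$ the total variation distance between the law of $\hx$ and $\rho_T$ is at least $1/(700n)$.
\end{enumerate}
\end{proposition}

Part (ii) applies to every dropout scheme whose masks are independent of the input, whatever their weights and correlations in time. Table~\ref{tab} compares these bounds with Theorem~\ref{thm:discrete}.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
\textbf{Error criterion} & \textbf{Method and budget} & \textbf{Error}\\
\midrule
Mean-square trajectory error & Any, at most $n$ neurons & $\Omega(1/n)$\\
Total variation & State-independent, at most $n$ neurons & $\Omega(1/n)$\\
Total variation & Adaptive, at most $n$ evaluations & $\mathcal O(n^{-r})$, $r<k$\\
Total variation & Adaptive, $Cd\sM$ evaluations on average & $0$\\
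\bottomrule
\end{tabular}
\caption{Worst-case errors over networks of arbitrary width.}\label{tab}
\end{table}

\subsection{The cost of exactness}

Call an algorithm \emph{exact} if its output has density $\rho_T$ for every $\xi$. Let $\sN_p(\rB)$ be the infimum, over exact algorithms, of the largest expected number of revealed signs as $\xi$ varies. With suprema over $\varphi\in C_c^\infty(\R^d)$, define
\[
\mathcal I_\bfe(\rB)=\sup_{\int\varphi^2\rB\le1}\Big(\int\partial_\bfe\varphi\,\rB\Big)^2,\qquad
\mathcal J_\bfe(\rB)=\sup_{|\varphi|\le1}\int\partial_\bfe^2\varphi\,\rB .
\]
These are the Fisher information in the direction $\bfe$ and the total mass of $|\partial^2_\bfe\rB|$. Either may be infinite.

\begin{theorem}\label{thm:lower}
For every probability density $\rB$,
\[
\liminf_{p\to\infty}\sN_p(\rB)\ge(LT)^2\max\big\{\mathcal I_\bfe(\rB),\ \tfrac12\mathcal J_\bfe(\rB)\big\}.
\]
\end{theorem}

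The first bound is a form of the sequential Cram\'er--Rao inequality \cite{Wolfowitz}. For a Gaussian input with covariance $\varepsilon^2I$, it gives $(LT)^2\varepsilon^{-2}$. For bounded fields, Theorem~\ref{thm:discrete} gives $Cd(d+\varepsilon^{-2})$. In fixed dimension, the optimal width-independent cost is therefore $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$. The familiar Monte Carlo cost survives, with the spread of the input in place of the tolerance.

The second bound determines how much smoothness the input needs. Let $\mathcal D_s$ be the set of probability densities $u\gamma$ with $u$ in the H\"older space $C_b^s(\R^d)$ and $\inf u>0$.

\begin{corollary}\label{cor:threshold}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\rB\in\mathcal D_s$ with $s>2$. There is an algorithm, depending on $\rB$, that samples $\rho_T$ exactly for all fields satisfying \textup{(A1)}. Its expected number of evaluations is bounded in terms of $k,L,T$ and $\rB$ only.
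\item There is $\rB\in\bigcap_{s<2}\mathcal D_s$ with $\sN_p(\rB)\to\infty$ as $p\to\infty$.
\end{enumerate}
\end{corollary}

The neurons also need some smoothness. A single ReLU unit rules out a width-independent cost.

\begin{proposition}\label{prop:relu}
Let $d=L=T=1$ and $\rB=\gamma$. Add the known neuron $x\mapsto x_+$ to the test network \eqref{eq:test}. There is $c>0$ such that, for all large $p$, every exact algorithm reveals at least $c\sqrt p$ signs on average for some $\xi$.
\end{proposition}

\section{Conclusions and discussion}\label{sec:concl}

For wide networks, following trajectories and transporting distributions have different costs. The first is limited by the Monte Carlo rate for every algorithm. The second can be done exactly, with bounded expected work, when the data are smooth. State-dependent masks achieve this and state-independent masks do not.

\subsection*{Discussion and limitations}

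\noindent\textbf{1. Meaning of exactness.}
The results concern time marginals with an independent mask for each sample (Remark~\ref{rem:annealed}). The coupling between input and output is only approximated, as in Theorem~\ref{thm:exact}(iii).

\medskip\noindent\textbf{2. Constants.}
Our constants grow exponentially with $LT$ and have not been optimized. The bound obtained for Corollary~\ref{cor:vlasov} is exponential in $d\sM$. We report no experiments and claim no speed-up at practical widths.

\medskip\noindent\textbf{3. Regularity of the neurons.}
Six bounded derivatives suffice, and Lipschitz continuity does not. We have not located the threshold between the two.

\subsection*{Further directions}
The optimal dependence on $d$ is open, as is the true cost of exactness for ReLU networks. It would also be of interest to find stability conditions under which the cost grows linearly in $T$.

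\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Preliminaries}

The function $\wt\cdot$ is $1$-Lipschitz and $\sU$ is $\beta$-Lipschitz. By Gr\"onwall's inequality, every curve with $\|\dot\bfx_t\|\le L\wt{\bfx_t}$ on $[0,T]$ satisfies
\begin{equation}\label{eq:apriori}
\wt{\bfx_t}\le C\wt{\bfx_0},\qquad\|\bfx_t-\bfx_0\|\le C\wt{\bfx_0},\qquad\sU(\bfx_t)\le C\wt{\bfx_0}\sU(\bfx_0).
\end{equation}
The same holds for Euler steps of total length at most $T$. Integration by parts gives $\int\|\nabla V\|^2\rB=\int\Delta V\rB\le\beta d$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:moment}
\int\wt\bfx^{2k+5}\,\sU\,\rB\le2\sM,\qquad\text{and so}\qquad\sup_{t\le T}\int\wt\bfx^{2k+2}\,\sU\,\rho_t\le C\sM .
\end{equation}
The second bound follows from \eqref{eq:apriori} applied to the full flow.

Writing $\bfy_r=\Phi_r(\Phi_t^{-1}(\bfx))$, Liouville's formula reads
\begin{equation}\label{eq:liouville}
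\log\rho_t(\bfx)=-V(\bfy_0)-\int_0^t\nabla\cdot\bfF_r(\bfy_r)\,\diff r .
\end{equation}
Thus $\rho_t$ is positive and $C^2$, with derivatives locally bounded uniformly in $t$. Equation \eqref{eq:cont} holds at every $\bfx$ after integration in time. We write $\partial_t\rho_t$ for $-\nabla\cdot(\bfF_t\rho_t)$. This function is locally Lipschitz in $\bfx$, uniformly in $t$, so the chain rule holds almost everywhere along Lipschitz curves.

The next lemma is the usual minimal-solution argument for piecewise deterministic processes; see \cite{Davis} for their construction.

\begin{lemma}\label{lem:law}
Consider a process on $\R^d\times\Omega$ whose first component follows a field $\mathbf G_t^\omega$ satisfying \textup{(A1)} between jumps. Let $Q_t$ be its jump intensity kernel, and assume that the total rate $R_t(\bfx,\omega)$ is locally bounded in $\bfx$, uniformly in $(t,\omega)$. Put $\nu_t=\rho_t\,\diff\bfx\otimes q$. Suppose that $\int_0^T\nu_t(R_t)\,\diff t<\infty$, and that $\nu_tQ_t$ has a density $\Gamma_t$ with respect to $\diff\bfx\otimes q$ such that
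\begin{equation}\label{eq:balance}
\partial_t\rho_t+\nabla\cdot(\mathbf G^\omega_t\rho_t)=\Gamma_t-R_t\rho_t .
\end{equation}
Then the process started from $\nu_0$ has finitely many jumps almost surely, and its law at each $t\in[0,T]$ is $\nu_t$.
\end{lemma}

\begin{proof}
Let $P_{r,t}$ be the kernel that transports along $\mathbf G^\omega$ from time $r$ to time $t$ and kills at rate $R$. Along a characteristic $\bfy_t$ with Jacobian determinant $D_t$, \eqref{eq:balance} says that $m_t=\rho_t(\bfy_t)D_t$ solves $\dot m_t=-R_tm_t+\Gamma_tD_t$. Solving this linear equation gives
\[
\nu_t=\nu_0P_{0,t}+\int_0^t\nu_rQ_rP_{r,t}\,\diff r .
\]
Let $\nu_t^n$ be the law of the process at time $t$, restricted to the event that it has jumped at most $n$ times. Then $\nu_t^0=\nu_0P_{0,t}$, and decomposing at the last jump gives
\[
\nu^{n+1}_t=\nu_0P_{0,t}+\int_0^t\nu^n_rQ_rP_{r,t}\,\diff r .
\]
By induction, $\nu^n_t\le\nu_t$. The number of jumps in $[0,T]$, truncated at $n+1$, has expectation $\int_0^T\nu_r^n(R_r)\,\diff r\le\int_0^T\nu_r(R_r)\,\diff r$. So there is no explosion. The law of the process is therefore $\lim_n\nu_t^n$. It is a probability measure dominated by $\nu_t$, and hence equals $\nu_t$.
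\end{proof}

\subsection*{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
For $t=0$, return $-\nabla V(\bfx)$. Fix $t>0$. For $\bfz=(\bfy,a)\in\R^d\times\R$ and $r\in[0,t]$, set
\[
\bfb_r^\omega(\bfz)=\big(-\bfF^\omega_{t-r}(\bfy),\ d^{-1}\nabla\cdot\bfF^\omega_{t-r}(\bfy)\big),\qquad g(\bfz)=-V(\bfy)-d\,a .
\]
Then $\|\bfb_r^\omega(\bfz)\|\le2L\wt\bfy$ and $\|\nabla^j\bfb_r^\omega\|\le2L$ for $1\le j\le2k+1$. Let $\bar\bfb_r$ be the average of $\bfb_r^\omega$ over $\omega$, and let $\dot\zeta_r=\bar\bfb_r(\zeta_r)$ with $\zeta_0=(\bfx,0)$. By \eqref{eq:liouville},
\[
\log\rho_t(\bfx)=g(\zeta_t).
\]

A \emph{step} of length $\delta\ge0$ is a map $\bfz\mapsto\bfz+\delta\,\bfb^\omega_r(\bfz)$. A \emph{chain} is a composition of steps of total length at most $T$. We use two facts.
\begin{enumerate}[label=(F\arabic*)]
\item A chain started at $(\bfx,0)$, like the curve $\zeta$, stays in a ball of radius $C\wt\bfx$ around that point. On this ball, $\|\bfb^\omega_r\|\le C\wt\bfx$ and $\|\nabla^jg\|\le C\wt\bfx\sU(\bfx)$ for $1\le j\le2k+1$.
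\item The derivatives of orders $1,\dots,2k+1$ of a chain are bounded by $C$, whatever the number of steps.
\end{enumerate}
Fact (F1) follows from \eqref{eq:apriori} and (A2). For (F2), argue by induction on the order $j$. By the chain rule, a step of length $\delta$ multiplies the norm of the $j$th derivative by at most $1+2L\delta$. It also adds at most $\delta$ times a polynomial in $L$ and the norms of the lower derivatives. The discrete Gr\"onwall inequality concludes.

\medskip\noindent\textbf{Step 1: dyadic grids.}
Let $I_1=[0,t]$, and let $I_{2n}$ and $I_{2n+1}$ be the first and second halves of $I_n$. Then $|I_n|\le2T/(n+1)$. The parent of $n\ge2$ is $\lfloor n/2\rfloor$. For a set $J$ of positive integers, let $\anc(J)$ be the set of strict ancestors of its elements.

A finite set $A$ with $\anc(A)\subset A$ is a \emph{tree}; it may be empty. Its \emph{leaves} are the integers $n\notin A$ with $\anc(\{n\})\subset A$. Their intervals partition $[0,t]$ into $|A|+1$ cells, and adding a leaf to $A$ bisects its cell.

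A \emph{sample on $I$} is a field $\bfb_r^\omega$ with $r$ uniform on $I$ and $\omega\sim q$ independent. Given a tree $A$, draw independent samples on its cells. Starting from $(\bfx,0)$, take in time order one step per cell, with the length and the sample of that cell. Let $G(A)$ be the expectation of $g$ at the endpoint. We claim that
\begin{equation}\label{eq:limit}
G([n])\longrightarrow\log\rho_t(\bfx)\qquad(n\to\infty).
\end{equation}
Indeed, let $[r_j,r_{j+1}]$ be the cells, with lengths $\delta_j$ and samples $\bfb_j$, and let $\bfz_j$ be the iterates. Then
\[
\bfz_{j+1}-\zeta_{r_{j+1}}=\bfz_j-\zeta_{r_j}+\delta_j\big(\bfb_j(\bfz_j)-\bfb_j(\zeta_{r_j})\big)+\mathbf n_j+\mathcal O(\wt\bfx\delta_j^2),
\]
where $\mathbf n_j=\delta_j\bfb_j(\zeta_{r_j})-\int_{r_j}^{r_{j+1}}\bar\bfb_r(\zeta_{r_j})\,\diff r$. The $\mathbf n_j$ are independent, centred and bounded by $C\wt\bfx\delta_j$. Their partial sums thus have $L^2$ norm at most $C\wt\bfx\max_j\delta_j^{1/2}$. By Gr\"onwall's inequality, the endpoint error satisfies a bound of the same form. The mesh of $[n]$ tends to zero, so (F1) gives \eqref{eq:limit}.

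\medskip\noindent\textbf{Step 2: an expansion in mixed differences.}
For a set $J$ of leaves of $A$, put
\[
\Delta_JG(A)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\,G(A\cup J').
\]
Call $J$ \emph{admissible} if $|J|\le k$ and $J\cap\anc(J)=\varnothing$. For such $J$, define the tree
\[
A(J)=\begin{cases}\anc(J),&|J|<k,\\ \anc(J)\cup[\min J-1],&|J|=k.\end{cases}
\]
We claim that, for every $n$,
\begin{equation}\label{eq:expansion}
G([n])=\sum_{J\subset[n]\text{ admissible}}\Delta_JG(A(J)).
\end{equation}
Use the convention $\min\varnothing=n+1$. For $0\le m<\min J$, the set $\anc(J)\cup[m]$ is a tree, and the elements of $J$ are among its leaves. Set
\[
\mathcal R(J)=\Delta_JG\big(\anc(J)\cup[\min J-1]\big),\qquad\text{so that}\quad\mathcal R(\varnothing)=G([n]).
\]
Let $|J|<k$, and add $m=1,\dots,\min J-1$ to $\anc(J)$ one at a time. If $m\in\anc(J)$, nothing changes. Otherwise $m$ is a leaf of $\anc(J)\cup[m-1]$, and $J\cup\{m\}$ is admissible with minimum $m$. The increment of $\Delta_JG$ is then $\mathcal R(J\cup\{m\})$. Hence
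\[
\mathcal R(J)=\Delta_JG(\anc(J))+\sum_{m<\min J,\ m\notin\anc(J)}\mathcal R(J\cup\{m\}).
\]
Apply this identity to the sets of size $0,1,\dots,k-1$ in turn. Each admissible subset of $[n]$ appears exactly once, by listing its elements in decreasing order. This proves \eqref{eq:expansion}.

\medskip\noindent\textbf{Step 3: a small estimator for each term.}
Fix an admissible $J$. Draw one sample on each cell of $A(J)$ that is not indexed by $J$. For each $n\in J$, draw a sample $\bfb'_n$ on $I_{2n}$ and a sample $\bfb''_n$ on $I_{2n+1}$. All draws are independent. For a parameter $u_n\in[0,|I_n|]$, consider three ways to cross the cell $I_n$:
\begin{itemize}
\item a step of length $u_n/2$ with $\bfb_n'$, then one of length $u_n/2$ with $\bfb_n''$ (weight $1$);
\item one step of length $u_n$ with $\bfb'_n$ (weight $-1/2$);
\item one step of length $u_n$ with $\bfb''_n$ (weight $-1/2$).
\end{itemize}
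The other cells are crossed as in Step 1. This gives $3^{|J|}$ chains started at $(\bfx,0)$. Let $H_J(\bfx,u)$ be the sum of the values of $g$ at their endpoints, each multiplied by the product of its weights. Let $H_J(\bfx)$ be the value at $u=(|I_n|)_{n\in J}$. A fair choice between $\bfb_n'$ and $\bfb_n''$ is a sample on $I_n$. Therefore
\begin{equation}\label{eq:meanH}
\E H_J(\bfx)=\Delta_JG(A(J)).
\end{equation}

At $u_n=0$ the three crossings are the identity, and their weights sum to zero. Their derivatives in $u_n$ at $0$ are $(\bfb_n'+\bfb_n'')/2$, $\bfb_n'$ and $\bfb_n''$, whose weighted sum is also zero. So, for every realization, $H_J=\partial_{u_n}H_J=0$ on the whole face $\{u_n=0\}$. Taylor's formula in each variable gives
\begin{equation}\label{eq:taylor}
H_J(\bfx)=\int_{\prod_{n\in J}[0,|I_n|]}\ \prod_{n\in J}(|I_n|-u_n)\ \Big(\prod_{n\in J}\partial_{u_n}^2\Big)H_J(\bfx,u)\,\diff u .
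\end{equation}

To bound the derivatives at a given $\bfx$, freeze the number $w=\wt\bfx$ and use the variables $\tilde u=wu$. As a map of $(\tilde u,\bfz)$, each chain is a composition of at most $3k+1$ maps. At most $k+1$ of them are chains that do not involve $\tilde u$, and these are controlled by (F2). The others have the form
\[
(\tilde u,\bfz)\mapsto\big(\tilde u,\ \bfz+c\,\tilde u_nw^{-1}\bfb(\bfz)\big),\qquad c\in\{\tfrac12,1\}.
\]
By (F1), their derivatives of orders $1,\dots,2k+1$ are at most $C$ at the points visited. After composition with $g$, all derivatives of these orders are at most $C\wt\bfx\sU(\bfx)$. Returning to the variables $u$ costs a factor of at most $w^{2k}$. Differentiating \eqref{eq:taylor} in $\bfx$, we obtain for every realization
\begin{equation}\label{eq:boundH}
\|\nabla H_J(\bfx)\|\le C\wt\bfx^{2k+1}\sU(\bfx)\prod_{n\in J}(n+1)^{-2}.
\end{equation}
The same bound holds for $|H_J(\bfx)|$ if $J\ne\varnothing$. For fixed $\bfx$, the variable $H_\varnothing(\bfx)$ is bounded by (F1).

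\medskip\noindent\textbf{Step 4: choosing one term at random.}
Draw independent integers $n_1,\dots,n_k\ge0$ with $\Pb(n_i\ge n)=1/(n+1)$. Suppose that the nonzero ones are distinct and form an admissible set $J$. For a given $J$ this event has probability
\[
P_J=\frac{k!}{(k-|J|)!}\,2^{-(k-|J|)}\prod_{n\in J}\frac1{(n+1)(n+2)}\ \ge\ 2^{-k}\prod_{n\in J}(n+1)^{-2}.
\]
In that case put $\hat\ell=H_J/P_J$. Otherwise put $\hat\ell=0$. Define
\[
\bfS_t(\bfx)=\nabla\hat\ell(\bfx).
\]
This is a measurable function of $(t,\bfx)$ and of a random seed with a fixed law. The bound in \eqref{eq:score} follows from \eqref{eq:boundH}. The series $\sum_J\E H_J(\bfx)$ converges absolutely, so \eqref{eq:limit}--\eqref{eq:meanH} give $\E\hat\ell(\bfx)=\log\rho_t(\bfx)$ for every $\bfx$. Since $\|\nabla\hat\ell\|\le\sB$ and $\sB$ is continuous, we may differentiate under the expectation. This proves \eqref{eq:score}.

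Backpropagation computes $\nabla H_J$ with one evaluation per step. If $|J|<k$ then $\min_in_i=0$, and if $|J|=k$ then $\min_in_i=\min J$. In both cases the number of steps is at most
\[
N=3^k\Big(k+1+\min_in_i+\sum_{i\in[k]}\log_2(1+n_i)\Big).
\]
For integers $n\ge0$ we have $\Pb(\min_in_i\ge n)=(n+1)^{-k}$ and $\Pb(\log_2(1+n_i)\ge n)=2^{-n}$. The tail bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:score} and \eqref{eq:apriori},
\begin{equation}\label{eq:alpha}
|\alpha^\omega|\le dL+L\wt{\hx_t}\sB(\hx_t)\le C\wt{\hx_t}^{2k+2}\sU(\hx_t)\le C\wt{\hx_0}^{2k+3}\sU(\hx_0).
\end{equation}
So \eqref{eq:accept} is a probability when $C_1$ is large enough.

\medskip\noindent\textbf{(i)}
Condition on $\hx_0$. By Poisson thinning \cite{LS}, the mask jumps from $\omega$ to $\diff\omega'$ with intensity
\[
\big(h^{-1}+\E_\bfS(\alpha^{\omega'}-\alpha^\omega)_+\big)\,q(\diff\omega').
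\]
This depends on the current time and state, but not on $\lambda$. Hence $(\hx_t,\omega_t)$ is a process as in Lemma~\ref{lem:law}, with $\mathbf G^\omega_t=\bfF^\omega_t$. The integrability condition follows from \eqref{eq:alpha} and \eqref{eq:moment}. Using $a_+-(-a)_+=a$ and $\rho_t\,\E_\bfS\alpha^\omega=\nabla\cdot(\bfF_t^\omega\rho_t)$, we find
\begin{align*}
\Gamma_t-R_t\rho_t&=\rho_t\int\E_\bfS\big[(\alpha^{\omega}-\alpha^{\omega'})_+-(\alpha^{\omega'}-\alpha^\omega)_+\big]\,q(\diff\omega')\\
&=\nabla\cdot(\bfF_t^\omega\rho_t)-\nabla\cdot(\bfF_t\rho_t).
\end{align*}
By \eqref{eq:cont} this is \eqref{eq:balance}, and the lemma gives (i).

\medskip\noindent\textbf{(ii)}
By \eqref{eq:moment}, the correction clock rings $T\,\E\lambda\le C\sM$ times on average. Each ring costs at most $N+2$ evaluations, with a new copy of $N$. The refresh clock rings $T/h$ times on average and needs no evaluation.

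\medskip\noindent\textbf{(iii)}
Condition on $\hx_0$. Put $\bfx_t=\Phi_t(\hx_0)$ and $\delta_t(\omega)=\bfF_t^\omega(\bfx_t)-\bfF_t(\bfx_t)$. This vector has mean zero under $q$ and norm at most $C\wt{\hx_0}$.

For $r<t$, let $E_{r,t}$ be the event that some clock rings in $(r,t]$ and that the last such ring is a refresh. Then
\[
\Pb(E_{r,t}^c)\le e^{-(t-r)/h}+\lambda h .
\]
Given the clocks, on $E_{r,t}$ the mask $\omega_t$ has law $q$ and is independent of $\omega_r$. Therefore
\[
\big|\E[\delta_r(\omega_r)\cdot\delta_t(\omega_t)]\big|\le C\wt{\hx_0}^2\big(e^{-(t-r)/h}+\lambda h\big).
\]
Integrating in both times and using $\lambda\ge1$ gives $\E\|\int_0^t\delta_r(\omega_r)\,\diff r\|^2\le C\wt{\hx_0}^2\lambda h$. Moreover,
\[
\|\hx_t-\bfx_t\|\le\Big\|\int_0^t\delta_r(\omega_r)\,\diff r\Big\|+L\int_0^t\|\hx_r-\bfx_r\|\,\diff r .
\]
Take $L^2$ norms, apply Gr\"onwall's inequality, and average over $\hx_0$ using \eqref{eq:moment}.
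\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
\textbf{Step 1: the algorithm.}
Let $\mathcal V$ consist of the $2d$ signed coordinate vectors. For $\bfv\in\mathcal V$, put
\[
c(\bfx)=L\wt\bfx,\qquad\eta(\bfx)=5\sB(\bfx),\qquad m_\bfv^\omega=c+\tfrac12\bfv\cdot\bfF_t^\omega .
\]
Then $c/2\le m^\omega_\bfv\le3c/2$ and $|\partial_\bfv m_\bfv^\omega|\le3L/2\le3m_\bfv^\omega$. For independent $\omega\sim q$ and $\bfS=\bfS_t(\bfx)$, define
\[
\hat r_\bfv=(\eta+\bfv\cdot\bfS)\,m_\bfv^\omega+\partial_\bfv m_\bfv^\omega .
\]
Since $\sB\ge1$, we have $0\le\hat r_\bfv\le3\eta c$.

Start from $\hx_0\sim\rB$. At a position $\bfx$, wait for an exponential time of rate $6d\,\eta(\bfx)c(\bfx)$ and then make a \emph{proposal}. It consists in drawing $\bfv$ uniformly from $\mathcal V$, computing a new $\hat r_\bfv$ at the current time, and accepting with probability $\hat r_\bfv/(3\eta c)$. On acceptance, jump to $\bfx+\tau\bfv$, where
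\[
\Pb(\tau>u)=\exp\Big(-\int_0^u\eta(\bfx+u'\bfv)\,\diff u'\Big).
\]
Repeat, and return the position at time $T$.

Drawing $\tau$ needs no evaluation and no quadrature. The function $\log\eta$ is $(2k+2)$-Lipschitz. We can therefore use thinning on successive unit intervals, with majorant $e^{2k+2}$ times the value of $\eta$ at the left endpoint. Each candidate is accepted with probability at least $e^{-4k-4}$, and each interval ends the search with probability at least $1-e^{-1}$. The expected number of calls to $\nabla V$ is at most $C$.

\medskip\noindent\textbf{Step 2: exactness.}
Let $m_\bfv=c+\frac12\bfv\cdot\bfF_t$ and $j_\bfv=m_\bfv\rho_t$. Jumps in the direction $\bfv$ occur at rate $r_\bfv=\E\hat r_\bfv$. By \eqref{eq:score},
\[
r_\bfv\rho_t=\eta j_\bfv+\partial_\bfv j_\bfv .
\]
Under $\rho_t$, the intensity of arrivals at $\bfy$ from such jumps is
\begin{align*}
&\eta(\bfy)\int_0^\infty(\eta j_\bfv+\partial_\bfv j_\bfv)(\bfy-u\bfv)\,e^{-\int_0^u\eta(\bfy-u'\bfv)\,\diff u'}\,\diff u\\
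&\qquad=-\eta(\bfy)\Big[j_\bfv(\bfy-u\bfv)\,e^{-\int_0^u\eta(\bfy-u'\bfv)\,\diff u'}\Big]_{u=0}^{u=\infty}=\eta(\bfy)j_\bfv(\bfy).
\end{align*}
The term at infinity vanishes because $|\partial_\bfv\log j_\bfv|\le3+\sB\le\eta-1$. Consequently,
\[
\Gamma_t-R_t\rho_t=\sum_{\bfv\in\mathcal V}(\eta j_\bfv-r_\bfv\rho_t)=-\sum_{\bfv\in\mathcal V}\partial_\bfv j_\bfv=-\nabla\cdot(\bfF_t\rho_t)=\partial_t\rho_t .
\]
By \eqref{eq:moment},
\begin{equation}\label{eq:rate}
\int R_t\,\rho_t\le\int6d\,\eta\,c\,\rho_t\le Cd\sM .
\end{equation}
Lemma~\ref{lem:law}, with $\mathbf G=0$ and no mask variable, shows that $\hx_t$ has density $\rho_t$ for all $t\le T$.

\medskip\noindent\textbf{Step 3: cost.}
Let $K$ be the number of proposals. Its compensator is $\Lambda=\int_0^T6d\,(\eta c)(\hx_t)\,\diff t$, so $\E K\le Cd\sM$ by \eqref{eq:rate}. We have
\[
\sW\le\sum_{i\ge1}(N_i+1)\mathbf 1_{\{K\ge i\}},
\]
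where $N_i$ is a copy of $N$ that is independent of the event $\{K\ge i\}$. Thus $\E\sW\le Cd\sM$.

Since $\eta c$ has polynomial growth and $\hx_t\sim\rho_t$, Jensen's inequality, \eqref{eq:apriori} and (A2) bound all moments of $\Lambda$. For an integer $m\ge1$, the compensation formula gives $\E K^m\le m\,\E[(K+1)^{m-1}\Lambda]$, and the same holds with $K$ replaced by $\min\{K,n\}$ on both sides. H\"older's inequality and $n\to\infty$ then bound all moments of $K$. For $1\le r<k$, Minkowski's inequality yields
\[
\|\sW\|_{L^r}\le\|N+1\|_{L^r}\sum_{i\ge1}\Pb(K\ge i)^{1/r}<\infty,
\]
with the stated dependence on the data. Stopping after $n$ evaluations changes the output with probability at most $n^{-r}\E\sW^r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vlasov}]
The equation is well posed by the standard fixed-point argument for Lipschitz kernels \cite{Sznitman}. Let $q$ be the law of its solution on path space. Conditionally on $\bfW$, the process $\bfx_t-\Sigma\bfW_t$ solves the full model with batch fields
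\[
\bfF_t^\omega(\bfx)=\bfK\big(\bfx+\Sigma\bfW_t,\ \omega(t)\big),
\]
and these satisfy (A1). To sample $\mu_t$, run the algorithm of Theorem~\ref{thm:discrete} for these fields up to time $t$, and add $\Sigma\bfW_t$. The path $\bfW$ is needed at finitely many times, and is generated on demand from its Gaussian conditional laws.

Each batch $\omega$ is used at a single time $r$. Drawing it therefore amounts to drawing an independent sample of $\mu_r$. We obtain that sample by a recursive call with new randomness, including a new Brownian motion. It remains to show that the recursion is correct and has finite expected size.

Let $\mathcal A_n$ be the version in which calls at depth $n$ are answered by an ideal exact sampler, the root having depth $0$. By Theorem~\ref{thm:discrete} and induction on $n$, every $\mathcal A_n$ is exact. A proposal at time $r$ makes at most $C$ calls on average, all with horizon at most $r$. By \eqref{eq:rate}, there is $a=Cd\sM$ such that calls are issued at expected rate at most $a$. Each call uses randomness that is independent of the decision to make it. By induction on $j$, a run of $\mathcal A_n$ with horizon $t$ makes on average at most
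\[
\int_0^ta\,\frac{(ar)^{j-1}}{(j-1)!}\,\diff r=\frac{(at)^j}{j!}
\]
calls at depth $j$, for $1\le j\le n$. Its expected number of evaluations is thus at most $Cd\sM e^{aT}$.

The actual recursion coincides with $\mathcal A_n$ unless $\mathcal A_n$ makes a call at depth $n$. This has probability at most $(aT)^n/n!$, which tends to zero. So the recursion stops almost surely and its output has law $\mu_T$. The cost bound passes to the limit by monotone convergence.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:design}}

\begin{proof}[Proof of Proposition~\ref{prop:oblivious}]
We use Le Cam's two-point argument. Let $\theta=1/(4\sqrt n)$. Under $\Pb_\pm$, let the signs be independent with mean $\pm\theta$. The relative entropy per sign is $\theta\log\frac{1+\theta}{1-\theta}\le8\theta^2/3$. The variable $Z=\bfe\cdot(\hx-\bfx_0)$ is a function of independent randomness and of at most $n$ successively revealed signs. By Pinsker's inequality, its laws under $\Pb_+$ and $\Pb_-$ are at distance at most $(4n\theta^2/3)^{1/2}<1/3$.

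Put $\ell(z)=1-\cos z$. For all $z$ we have $\ell(z-\theta)+\ell(z+\theta)\ge2(1-\cos\theta)\ge0.9\,\theta^2$. Hence
\[
\E_+\ell(Z-\theta)+\E_-\ell(Z+\theta)\ge0.6\,\theta^2 .
\]
Also $\ell(a+b)\le2\ell(a)+b^2$ and $\E_\pm(\bar\xi\mp\theta)^2\le1/p$. So under one of the two measures, and therefore for some fixed $\xi$,
\[
\E\,\ell(Z-\bar\xi)\ge0.15\,\theta^2-\frac1{2p}\ge\frac1{200n}.
\]
Part (i) follows from $z^2\ge2\ell(z)$. Under the hypothesis of (ii),
\[
\big|\E e^{\mathrm i\bfe\cdot\hx}-\E e^{\mathrm i\bfe\cdot\Phi_T(\bfx_0)}\big|=e^{-1/2}\,\big|\E e^{\mathrm i(Z-\bar\xi)}-1\big|\ge\frac{e^{-1/2}}{200n}.
\]
The left side is at most twice the total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the signs be independent and uniform, and put $Y=\sum_i\xi_i$. Run an exact algorithm with output $\hx$. Let $K$ be the number of revealed signs and $Y'$ their sum. Given the history $\mathcal H$ of the algorithm, the other signs are independent and uniform. Therefore
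\[
\E[Y\mid\mathcal H]=Y',\qquad\E[Y^2-p\mid\mathcal H]=(Y')^2-K .
\]
In particular, $\E(Y')^2=\E K$. Since $\hx$ is $\mathcal H$-measurable, every bounded $\varphi$ satisfies
\begin{equation}\label{eq:info}
\big(\E[\varphi(\hx)Y]\big)^2\le\E[\varphi(\hx)^2]\,\E K,\qquad
\E[\varphi(\hx)(Y^2-p)]\le2\|\varphi\|_\infty\,\E K .
\end{equation}

Let $\varphi\in C_c^\infty$ and $\psi(m)=\int\varphi(\bfx+LTm\bfe)\rB(\bfx)\,\diff\bfx$. Exactness means that $\E[\varphi(\hx)\mid\xi]=\psi(Y/p)$. All derivatives of $\psi$ are bounded. The odd moments of $Y$ vanish, $\E Y^2=p$, $\E Y^4=3p^2-2p$, and $\E|Y|^j=\mathcal O(p^{j/2})$. Taylor expansion gives
\[
\E[\psi(Y/p)Y]=\psi'(0)+\mathcal O(p^{-1/2}),\qquad\E[\psi(Y/p)(Y^2-p)]=\psi''(0)+\mathcal O(p^{-1/2}).
\]
Likewise, $\E\varphi(\hx)^2\to\int\varphi^2\rB$. None of these quantities depends on the algorithm. Finally, $\psi^{(j)}(0)=(LT)^j\int\partial_\bfe^j\varphi\,\rB$, and $\E K$ is at most the largest expected cost over $\xi$. Let $p\to\infty$ in \eqref{eq:info} and take suprema over $\varphi$.
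\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
\textbf{(i)}
In this proof, constants may depend on $\rB=u\gamma$. We write $\rB$ as a mixture of Gaussians in which narrow components are rare.

Let $\gamma_j$ be the centred Gaussian density with covariance $4^{-j}I$. Choose even real functions $\chi,\tilde\chi\in C_c^\infty$ such that $\chi=1$ near $0$, $\chi$ is supported in the unit ball, and $\tilde\chi=1$ on that ball. Write $m(D)$ for the Fourier multiplier with symbol $m$, and put $u_j=\chi(2^{-j}D)u$. Since $u\in C_b^s$, we have $\|u-u_j\|_\infty\le C2^{-js}$. Define
\[
v_j=\big(e^{\|\cdot\|^2/2}\tilde\chi\big)(2^{-j}D)(u_j-u_{j-1}),\qquad
\tilde v_j=\big(e^{\|\cdot\|^2/2}\chi\big)(2^{-j}D)\,u .
\]
Then $\gamma_j*v_j=u_j-u_{j-1}$ and $\gamma_j*\tilde v_j=u_j$. Both multipliers are convolutions with mass-preserving dilates of fixed Schwartz functions, and the second kernel has integral one. So $\epsilon_j\coloneqq\|v_j\|_\infty\le C2^{-js}$, and $\tilde v_j\to u$ uniformly.

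Since $\inf u>0$, we can choose $j_0$ with $\tilde v_{j_0}\ge\sum_{j>j_0}\epsilon_j$. Set $w_{j_0}=\tilde v_{j_0}-\sum_{j>j_0}\epsilon_j$, and $w_j=v_j+\epsilon_j$ for $j>j_0$. Then $0\le w_j\le C2^{-js}$ and
\[
\rB(\bfx)=\sum_{j\ge j_0}\int\gamma(\bfx)\gamma_j(\bfx-\bfy)\,w_j(\bfy)\,\diff\bfy .
\]
As a function of $\bfx$, the product $\gamma(\bfx)\gamma_j(\bfx-\bfy)$ is a multiple of a Gaussian density that satisfies (A2) with $\beta=1+4^j$.

Draw a component $(j,\bfy)$ of this mixture, which requires no evaluation, and apply Theorem~\ref{thm:discrete} to it. Transport is linear in the initial law, so the output has density $\rho_T$. By \eqref{eq:UM}, the expected work is at most
\[
Cd\sum_{j\ge j_0}(d+1+4^j)\int\wt\bfx^{4k+10}\,\gamma\,(\gamma_j*w_j)\le C\sum_{j\ge j_0}2^{(2-s)j}<\infty .
\]

\medskip\noindent\textbf{(ii)}
Let $w(z)=1+\sum_{j\ge1}j4^{-j}\cos(2^jz)$. Then $w\ge5/9$, and $w\in C_b^s$ for every $s<2$. The Fourier coefficients of $w''$ are unbounded, so $w''$ is not a locally finite measure. Let $\rB$ be proportional to $w(\bfe\cdot\bfx)\gamma(\bfx)$. Since $w\in C^1$ and $\gamma$ is smooth and positive, $\partial_\bfe^2\rB$ is not a finite measure. Thus $\mathcal J_\bfe(\rB)=\infty$, and Theorem~\ref{thm:lower} applies.
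\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Let $\Phi^m$ be the time-one map of $\dot x=x_++m$. By homogeneity, $a\Phi^m(x)=\Phi^{am}(ax)$ for $a>0$. Solving the equation backward from $x>0$ gives
\[
\big((\Phi^m)^{-1}\big)'(x)=\max\Big\{e^{-1},\ \frac{m_+}{x+m_+}\Big\}.
\]
Fix a nonzero $\varphi\in C_c^\infty((2,3))$ with $0\le\varphi\le1$, and put
\[
\Psi(m)=\int\varphi(\Phi^m(y))\,\diff y=\int\varphi(x)\max\Big\{e^{-1},\frac{m_+}{x+m_+}\Big\}\,\diff x .
\]
This function is bounded, continuous and nondecreasing. It is constant on $(-\infty,1]$, but not on $\R$. For a standard normal variable $Z$, it follows that
\[
c_*\coloneqq\E[\Psi(Z)(Z^2-1)]=\E[(\Psi(Z)-\Psi(0))(Z^2-1)]>0 .
\]

Use the notation of the proof of Theorem~\ref{thm:lower}, and set $Z_p=Y/\sqrt p$. For an exact algorithm with output $\hat x$, homogeneity gives
\[
\E[\varphi(\sqrt p\,\hat x)\mid\xi]=p^{-1/2}\Psi_p(Z_p),\qquad\Psi_p(m)=\int\varphi(\Phi^m(y))\,\gamma(y/\sqrt p)\,\diff y .
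\]
The functions $\Psi_p$ are uniformly bounded and converge locally uniformly to $\gamma(0)\Psi$. The derivation of \eqref{eq:info} did not use the form of the flow, so
\[
2\,\E K\ge\sqrt p\ \E\big[\Psi_p(Z_p)(Z_p^2-1)\big].
\]
By the central limit theorem and the bound $\E Z_p^4\le3$, the last expectation tends to $\gamma(0)c_*>0$.
\end{proof}

\end{document}
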